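# MoMo by Telescoping: A Short Convergence Proof for Momentum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MoMo is a Polyak-type learning rate for stochastic gradient descent with momentum. Schaipp et al. (2024) showed that on convex problems with interpolation it converges at the rate $G\|x^1-x^*\|/((1-\beta)\sqrt K)$, where $G^2$ bounds the second moment of the gradients on a ball. We give a short, self-contained proof of this theorem with the same constant. The momentum terms telescope when they are summed over the iterations. This yields a deterministic inequality, and the theorem is its expectation. The proof needs no invariant for the sign of the model, no expectation of a quotient, and no estimate of squared optimality gaps. It also applies without interpolation when the sampled losses at a solution are known.

## 1 Introduction

Polyak-type methods reduce the cost of tuning by computing the learning rate from observed loss values. Momentum makes them harder to analyze, because each step then depends on losses and gradients from outdated points. For their method MoMo, Schaipp et al. (2024, Thm. 5.2) handle this by determining the exact value of the momentum model at every iterate, through an induction that relies on interpolation.

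We show that these values are not needed. Whatever the model carries from one iteration into the next cancels in the sum, up to a term of favorable sign. The rest of the proof is the Pythagorean inequality and Cauchy–Schwarz.

### 1.1 The Setting

The goal is to solve

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\mathbb E_{s\sim\mathcal D}[f(x,s)].
$$

We keep the standing assumptions of Schaipp et al. (2024). Each loss $f(\cdot,s)$ is nonnegative and continuously differentiable, and $f$ has a minimizer $x^*$ with finite value $f^*$. The samples $s_1,s_2,\dots$ are drawn independently from $\mathcal D$. The starting point $x^1$ and the momentum parameter $\beta\in[0,1)$ are fixed. We write

$$
g_k:=\nabla f(x^k,s_k),\qquad R:=\|x^1-x^*\|,\qquad B:=\{x:\|x-x^*\|\le R\}.
$$

### 1.2 Background and Contributions

**Polyak steps and projections.** The step of Polyak (1969) projects onto a half-space that contains the solutions. Bounding the sum of squared step lengths by $R^2$ is a standard tool for such methods and for level methods (Lemaréchal et al., 1995; Kiwiel, 1996). Concluding by Cauchy–Schwarz is also standard (Hazan & Kakade, 2019). Without momentum, the stochastic rate appears in Loizou et al. (2021, Thm. C.1), and Orabona & D'Orazio (2025, Remark 3) note that stochastic Polyak steps have guarantees along each sample path.

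*Contributions.* We take these tools as they are and obtain a pathwise inequality for MoMo (Lemma 3.1). Probability enters only at the end.

**Momentum and averaged models.** Merging past linearizations into one affine model, and following its value at the new iterate, are familiar from bundle methods (Kiwiel, 1983; Liang et al., 2022). The closest work is the proof of Schaipp et al. (2024), which to our knowledge is the simplest one so far for this theorem. It maintains a sign condition from one iteration to the next, as does the analysis of a related step size by Wang et al. (2023, Lemma 4.2). More recent analyses treat methods without momentum (Schaipp et al., 2026) or a different heavy-ball iteration under smoothness (Zhang et al., 2026).

*Contributions.* We replace the sign condition by the telescoping inequality (6). This is the new step of the proof.

**Beyond interpolation.** Gower et al. (2025) prove the rate $GR/\sqrt K$ without interpolation when the values $f(x^*,s)$ are available. They cover the Polyak step without momentum and, by telescoping function values, an iterate-averaging method that differs from MoMo.

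*Contributions.* Our proof gives a rate for MoMo under the same information, with no extra argument (Remark 3.3).

## 2 The Momentum Model as a Half-Space

The theorem concerns MoMo with no cap on the learning rate, that is, Algorithm 1 of Schaipp et al. (2024) with $\alpha_k=+\infty$ and lower bound $f_*^k=f^*$.

> **Algorithm 1 (MoMo).** Start from $\bar f_0=f(x^1,s_1)$, $d_0=g_1$ and $\gamma_0=\langle g_1,x^1\rangle$. For $k=1,2,\dots$ compute
>
> $$
> \begin{aligned}
> \bar f_k&=(1-\beta)f(x^k,s_k)+\beta\bar f_{k-1},\\
> \gamma_k&=(1-\beta)\langle g_k,x^k\rangle+\beta\gamma_{k-1},\\
> d_k&=(1-\beta)g_k+\beta d_{k-1},\\
> x^{k+1}&=x^k-\frac{\big(\bar f_k+\langle d_k,x^k\rangle-\gamma_k-f^*\big)_+}{\|d_k\|^2}\,d_k .
> \end{aligned}
> $$

The interpolation condition is

$$
f(x^*,s)=\inf_x f(x,s)=f^*\quad\text{for all } s. \tag{1}
$$

The three averages in Algorithm 1 are the coefficients of a single affine function. To see this, define

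$$
\begin{aligned}
\ell_k(x)&:=f(x^k,s_k)+\langle g_k,x-x^k\rangle-f(x^*,s_k),\\
m_k&:=(1-\beta)\ell_k+\beta m_{k-1},\qquad m_0:=\ell_1 .
\end{aligned}\tag{2}
$$

Under (1) we have $m_k(x)=\bar f_k+\langle d_k,x\rangle-\gamma_k-f^*$, since both sides have the same initial value and obey the same recursion. So $m_k$ has gradient $d_k$, and the update reads

$$
x^{k+1}=x^k-\tau_kd_k,\qquad \tau_k:=\frac{(m_k(x^k))_+}{\|d_k\|^2}. \tag{3}
$$

Geometrically, $x^{k+1}$ is the projection of $x^k$ onto $\{m_k\le0\}$.

## 3 Convergence Analysis

We begin with an inequality that holds for every sequence of samples (proof in Appendix A.1).

**Lemma 3.1.** Suppose that every $f(\cdot,s)$ is convex and that $(x^k)$ satisfies (2)–(3) with $d_k\ne0$. Then all iterates lie in $B$, and for every $K\ge1$,

$$
\beta\,\ell_1(x^1)+(1-\beta)\sum_{k=1}^K\ell_k(x^k)\;\le\;R\,\Big(\sum_{k=1}^K\|d_k\|^2\Big)^{1/2}. \tag{4}
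$$

Here $\ell_k(x^k)=f(x^k,s_k)-f(x^*,s_k)$ is the sampled optimality gap. Taking the expectation of (4) therefore gives the rate (proof in Appendix A.2).

**Theorem 3.2** (Schaipp et al., 2024, Thm. 5.2). Suppose that every $f(\cdot,s)$ is convex and that (1) holds. Let Algorithm 1 generate $(x^k)$, with $d_k\neq0$ for all $k$. If $\mathbb E\|\nabla f(x,s)\|^2\le G^2<\infty$ for all $x\in B$, then for every $K\ge1$,

$$
\min_{k=1,\dots,K}\mathbb E[f(x^k)-f^*]\;\le\;\frac1K\sum_{k=1}^K\mathbb E[f(x^k)-f^*]\;\le\;\frac{G\,\|x^1-x^*\|}{\sqrt K\,(1-\beta)}.
$$

**Comparison with the original proof.** Both proofs use that the distance to $x^*$ decreases and that $d_k$ is an average of gradients. The other parts of the original argument are removed.

1. The original shows by induction that $m_k(x^k)\ge0$, and from this that $m_k(x^k)=(1-\beta)\ell_k(x^k)$ for $k\ge2$. We use neither statement. It suffices that a projection lands in its half-space.
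2. The original takes the conditional expectation of the quotient $m_k(x^k)^2/\|d_k\|^2$, using joint convexity of $(u,v)\mapsto u^2/v$. This bounds the squared gaps, and two further applications of Jensen's inequality remove the squares. Inequality (4) is already linear in the gaps.
3. The original bounds $\|d_k\|^2$ in expectation conditionally on the past. That bound can fail (Appendix B), although the step can be repaired by using total expectations. We need only $\mathbb E\|d_k\|^2\le G^2$.

**Remark 3.3 (No interpolation).** Condition (1) is used only to write Algorithm 1 in the form (3). Suppose we drop it and replace $f^*$ in the algorithm by

$$
\bar f_*^k:=(1-\beta)f(x^*,s_k)+\beta\bar f_*^{k-1},\qquad \bar f_*^0:=f(x^*,s_1).
$$

Then $m_k(x)=\bar f_k+\langle d_k,x\rangle-\gamma_k-\bar f_*^k$, so the update is again (3). Theorem 3.2 then holds with the same proof. For this idealized choice, Schaipp et al. (2024, Lemma 5.1) prove a descent inequality but no rate. Their sign condition is false in this setting, since $m_1(x^1)<0$ whenever $f(x^1,s_1)<f(x^*,s_1)$.

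## 4 Conclusion

The rate of MoMo follows from two facts. The squared step lengths sum to at most $R^2$, and the momentum terms telescope. The resulting proof recovers the full theorem and extends it beyond interpolation. Like the original theorem, it concerns uncapped steps and retains the factor $1/(1-\beta)$.

## A Proofs for the Convergence Analysis

### A.1 Proof of Lemma 3.1

Put $r_k:=m_k(x^{k+1})$ for $k\ge0$, so that $r_0=\ell_1(x^1)$. For $k\ge1$, (3) gives $r_k=m_k(x^k)-(m_k(x^k))_+$. Hence $r_k\le0$ and $\tau_kr_k=0$.

**Step 1 (Pythagoras).** By convexity, $\ell_j(x^*)\le0$ for all $j$, and so their average satisfies $m_k(x^*)\le0$. Therefore

$$
\langle x^k-x^{k+1},\,x^{k+1}-x^*\rangle=\tau_k\big(r_k-m_k(x^*)\big)\ge0,
$$

which is equivalent to

$$
\|x^k-x^{k+1}\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2. \tag{5}
$$

Thus all iterates lie in $B$, and $\sum_k\|x^k-x^{k+1}\|^2\le R^2$.

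**Step 2 (Telescoping).** Using (2) and then $r_k\le0$,

$$
\begin{aligned}
\langle d_k,x^k-x^{k+1}\rangle=m_k(x^k)-r_k&=(1-\beta)\ell_k(x^k)+\beta r_{k-1}-r_k\\
&\ge(1-\beta)\ell_k(x^k)+\beta(r_{k-1}-r_k).
\end{aligned}\tag{6}
$$

Sum over $k=1,\dots,K$ and discard $-\beta r_K\ge0$. Cauchy–Schwarz and Step 1 then give

$$
\beta\,\ell_1(x^1)+(1-\beta)\sum_{k=1}^K\ell_k(x^k)\le\sum_{k=1}^K\langle d_k,x^k-x^{k+1}\rangle\le R\,\Big(\sum_{k=1}^K\|d_k\|^2\Big)^{1/2}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

The iterate $x^k$ lies in $B$ and is independent of $s_k$. By Tonelli's theorem,

$$
\mathbb E[\ell_k(x^k)]=\mathbb E[f(x^k)-f^*]\ge0\qquad\text{and}\qquad\mathbb E\|g_k\|^2\le G^2 .
$$

Since $d_k$ is a convex combination of $g_1,\dots,g_k$ with deterministic weights, also $\mathbb E\|d_k\|^2\le G^2$. Take the expectation of (4), drop the first term, and use concavity of the square root:

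$$
(1-\beta)\sum_{k=1}^K\mathbb E[f(x^k)-f^*]\le R\,\Big(\sum_{k=1}^K\mathbb E\|d_k\|^2\Big)^{1/2}\le RG\sqrt K .
$$

Dividing by $(1-\beta)K$ proves the theorem. $\blacksquare$

## B An Example for the Conditional Gradient Bound

This example supports the comparison in Section 3 and is not part of the proof. Step 2 of the original proof asserts that $\mathbb E[\|d_k\|^2\mid s_1,\dots,s_{k-1}]\le G^2$.

Take $f(x,s)=sx^2/2$ on $\mathbb R$, with $s$ uniform on $\{1,3\}$, $x^1=1$ and $\beta=0.9$. Then (1) holds, $B=[-1,1]$ and $G^2=5$. If $x^1,\dots,x^k>0$, then $d_k>0$ and $m_k(0)<0$, so the root of $m_k$ is positive and $x^{k+1}>0$. Thus $d_k$ never vanishes, and all hypotheses of Theorem 3.2 hold.

On the event $s_1=3$ we have $d_1=3$, and the second iterate is $1/2$. Hence $d_2=2.7+0.05\,s_2$, and $\mathbb E[\|d_2\|^2\mid s_1=3]>7>G^2$.
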